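\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{\bf The Limits of Weighted Difference Approximation:\\
Restarts versus Iterations for Slow-Discounting\\ Unichain Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Markov decision process (MDP) satisfying a Doeblin-type ergodicity condition, Chow and Qin showed that a weighted difference of two iterates of classical value iteration (VI) converges at a rate $(\alpha\beta)^k$, which stays geometric as the discount factor $\alpha$ tends to $1$. We study how far such post-processing can go when one assumes only that the time averages of every stationary policy mix in $O(H)$ steps. We consider all methods that learn the rewards through at most $r$ runs of VI, with arbitrary adaptive starting points and arbitrary post-processing. For $H\ge12$ and $\delta$ small in terms of $r$, we prove that $\Omega(H\delta^{-1/r})$ iterations are necessary, and $O(rH\delta^{-1/r})$ are sufficient, to reach expected error $\delta/(1-\alpha)$ uniformly in $\alpha$. The bounds match for every fixed $r$, and the upper bound is attained by a restarted weighted difference scheme. In particular, one run costs $\Theta(H/\delta)$ iterations, although $O(H\log(1/\delta))$ suffice when there is a single action. We also give four-state examples with bounded $H$ on which no post-processing of the Q-function iterates started from zero improves the worst-case rate $\alpha\beta$.
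\end{abstract}

\section{Introduction}
When decisions are frequent, the discount factor $\alpha$ of a Markov decision process (MDP) is close to $1$, and the $\alpha^k$ convergence of value iteration (VI) is too slow. Chow and Qin \cite{CQ} proposed to leave VI unchanged and to post-process its output. With $T$ the Bellman operator, their estimate of the value function is
\begin{equation}\label{eq:wd}
\frac{T^{k+1}[V_0]-\alpha T^k[V_0]}{1-\alpha}.
\end{equation}
They assume that every policy, stationary or not, moves every initial state to a common state at time $D$ with probability at least $\rho$. The error of \eqref{eq:wd} is then $O((\alpha\beta)^k/(1-\alpha))$, with $\beta=(1-\rho)^{1/D}$. They relate $\beta$ to an $\epsilon$-mixing time of time-averaged rewards, and they leave the removal of their ergodicity assumption open.

Mixing of time averages is weaker than that assumption, because it allows periodic and nearly periodic behavior. For a Markov chain such behavior is harmless: a longer linear filter removes the oscillation from the iterates and restores geometric convergence (Remark~\ref{rem:affine}). One might expect a sufficiently elaborate substitute for \eqref{eq:wd} to do the same for MDPs.

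This paper shows that none does. While the iterates oscillate, the maximum in the Bellman operator selects actions that profit from the oscillation, and the optimal actions leave no trace in the iterates. Restarting VI from a better point reduces the oscillation, but the same obstruction can then recur at a smaller scale. We determine how much each restart is worth.

Let rewards lie in $[0,1]$, and let $H$ measure the mixing time of time averages under all stationary policies (Assumption~\ref{ass}). Our contributions are the following.
\begin{itemize}
\item We prove that every method which learns the rewards through at most $r$ runs of VI, with $k$ iterations in all, has worst-case expected error at least $(cH/k)^r/(1-\alpha)$. Here $c$ is a universal constant, $H\ge12$, $k\ge rH$ and $\alpha\ge1-r/k$. The method may be nonlinear and randomized, may know all transition probabilities, and may see all greedy actions. For $H=12$, four states suffice.
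\item We give a restarted weighted difference scheme whose error in this range is at most $(32rH/k)^r/(1-\alpha)$. For fixed $r$, the number of iterations needed for error $\delta/(1-\alpha)$, uniformly in $\alpha$, is therefore $\Theta(H\delta^{-1/r})$ for small $\delta$.
\item We show that the rate $\alpha\beta$ of \cite{CQ} is worst-case optimal among all estimates computed from one run of Q-value iteration started from zero, even on four states with $H=8$.
\end{itemize}

\subsection{Related Literature}
Extrapolation of value iterates goes back to MacQueen \cite{Mac} and to Porteus and Totten \cite{PT}. Morton and Wecker \cite{MW} and Schweitzer and Federgruen \cite{SF} prove geometric convergence at instance-dependent asymptotic rates. Our bounds are uniform over a class of MDPs, and our hard instances depend on $k$. Two lines of work are closest to ours.
\begin{itemize}
\item Goyal and Grand-Cl\'ement \cite{GG} and Lee and Ryu \cite{LR23,LR25} prove lower bounds for methods that obey a linear span condition. In particular, \cite{LR25} gives $\Omega(1/k)$ bounds for average reward problems. These results use single-action examples with at least $k$ states, whose mixing time is not bounded as $k$ grows. By Remark~\ref{rem:affine}, no single-action example can give a polynomial lower bound for fixed $H$. Our bound comes from the maximization over actions and needs no span condition.
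\item Zurek and Chen \cite{ZC} show that the undiscounted Bellman operator of a unichain MDP satisfies an error bound, which they call Bellman sharpness. They deduce that a restarted Halpern iteration needs $O(H\log(1/\delta))$ evaluations to reach residual $\delta$. That method modifies the iterate at every step. Our scheme reaches the same order, for the discounted value function, with $O(\log(1/\delta))$ modifications. Our lower bound shows that $\Omega(\log(1/\delta)/\log\log(1/\delta))$ are needed. Lemma~\ref{lem:sharp} below is a discounted counterpart of their Lemma~4.3.
\end{itemize}
Several ingredients are borrowed. Restarting from an average under a sharpness condition is a known technique in optimization \cite{AHLL}. Our final estimate is \eqref{eq:wd} applied to a power of $T$, which is the discounted analogue of the classical normalized iterate \cite[Theorem~9.4.1]{Put}. The lower bound uses a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}. Feinberg and Huang \cite{FH} showed that VI can miss an optimal action for arbitrarily long. The new points here are how much value can be hidden under bounded mixing, how to keep hiding it through adaptive restarts, and the matching analysis of VI after a restart.

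\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} presents the restarted scheme and the two main bounds. Section~\ref{sec:mix} identifies $H$ with an $\epsilon$-mixing time and derives iteration counts. Section~\ref{sec:Q} treats Q-functions, Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:conc} concludes. The main bounds are proved in the appendix.

\section{Problem Setup}\label{sec:setup}
An MDP $(\cS,\cA,R,P,\alpha)$ has finite state and action sets, expected rewards $R_a(x)\in[0,1]$, transition probabilities $P_a(x,y)$ and discount factor $\alpha\in(0,1)$. Its Bellman operators are
\begin{align*}
T[V](x)&=\max_{a\in\cA}\Big\{R_a(x)+\alpha\sum_yP_a(x,y)V(y)\Big\},\\
F[Q](x,a)&=R_a(x)+\alpha\sum_yP_a(x,y)\max_{b\in\cA}Q(y,b),
\end{align*}
with fixed points $V^\star$ and $Q^\star$. An action attaining the maximum in $T[V](x)$ is \emph{greedy}. We write $\|V\|_d=\max V-\min V$, identify scalars with constant vectors, and read vector inequalities componentwise. The operator $T$ is monotone and convex, and $T[V+t]=T[V]+\alpha t$ for scalars $t$. A stationary policy $\mu:\cS\to\cA$ has transition matrix $P_\mu$.

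We replace the ergodicity assumption of \cite{CQ} by the following, in which $H$ is a positive integer.
\begin{assumption}\label{ass}
For every stationary policy $\mu$, every $f:\cS\to[0,1]$ and every $N\ge1$,
\[
\Big\|\sum_{t=0}^{N-1}P_\mu^tf\Big\|_d\le H .
\]
\end{assumption}
Section~\ref{sec:mix} shows that this holds for some $H$ exactly when the MDP is unichain, that is, when every $P_\mu$ has one recurrent class.

\begin{definition}\label{def:method}
An \emph{$r$-run method with budget $k$} is given $\cS$, $\cA$, $P$ and $\alpha$, and learns about $R$ only through at most $r$ runs of VI. A run begins at a vector $V\in\mathbb R^{\cS}$ chosen by the method. Each iteration reveals $T[V]$ and the set of greedy actions at every state, and replaces $V$ by $T[V]$. The method decides when each run ends. After at most $k$ iterations in total it outputs an estimate $\widehat V$. All its choices may depend on everything observed so far and on internal randomness.
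\end{definition}
The estimate \eqref{eq:wd}, and any other extrapolation of the VI sequence, is a one-run method. So is relative VI, because the effect of subtracting constants can be computed afterwards. A method can deduce the reward of each action that has been greedy, so it can evaluate exactly any policy made of such actions. Hence $r$ improvement steps of policy iteration with $m$-step lookahead \cite{EDSM}, started from a given vector, form an $r$-run method with budget $rm$.

\section{Restarted Weighted Differences and Their Optimality}\label{sec:main}
For an integer $L\ge1$, define weights summing to one by
\[
w_j=\frac{(1-\alpha)\alpha^{L-1-j}}{1-\alpha^L},\qquad 0\le j<L .
\]
For any vectors $U_0,\dots,U_L$, the corresponding average of weighted differences telescopes:
\begin{equation}\label{eq:tel}
\sum_{j=0}^{L-1}w_j\,\frac{U_{j+1}-\alpha U_j}{1-\alpha}=\frac{U_L-\alpha^LU_0}{1-\alpha^L}.
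\end{equation}

\begin{quote}
{\bf Restarted Weighted Difference Scheme} --- Fix $r,L\ge1$. The first run of VI starts from $0$ and has $L$ iterations. Every later run has $2L$ iterations. When a run ends, call its last $L+1$ vectors $U_0,\dots,U_L$. If fewer than $r$ runs have been made, start the next one from $\sum_{j<L}w_jU_j$. Otherwise output
\[
\widehat V=\frac{U_L-\alpha^LU_0}{1-\alpha^L}.
\]
\end{quote}
The scheme uses only the iterates and $\alpha$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for every $\alpha\in(0,1)$ and all $r,L\ge1$, the scheme uses $(2r-1)L$ iterations and satisfies
\[
\|\widehat V-V^\star\|_\infty\le\frac1{8(1-\alpha)}\Big(\frac{8H}L\Big)^r .
\]
In particular, for a budget $k\ge2r$, the choice $L=\lfloor k/(2r)\rfloor$ gives error at most $(32rH/k)^r/(1-\alpha)$.
\end{theorem}
\begin{proof}
The proof is in the appendix.
\end{proof}

Our main result is that neither the power of $k$ nor the power of $H$ can be improved.

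\begin{theorem}\label{thm:lower}
There is a universal constant $c\in(0,1)$ with the following property. Let $H\ge12$, $r\ge1$ and $k\ge rH$ be integers, and let $1-r/k\le\alpha<1$. For every $r$-run method with budget $k$, there is an MDP with discount factor $\alpha$ that satisfies Assumption~\ref{ass} and on which
\[
\mathbb E\,\|\widehat V-V^\star\|_\infty\ge\frac1{1-\alpha}\Big(\frac{cH}k\Big)^r .
\]
The MDP has $n=\lfloor H/3\rfloor$ states and $(r+1)n$ actions, and all its transition probabilities are positive.
\end{theorem}
\begin{proof}
The proof is in the appendix.
\end{proof}

The hard MDP is a slightly perturbed cycle whose actions are arranged in $r+1$ levels. Lower levels give the controller a larger chance of jumping to a state of its choice, while higher levels pay more. The advantage of jumping is proportional to the oscillation of the current iterate, so a level stays hidden until the oscillation is small enough. VI barely reduces the oscillation, and each run uncovers at most one new level.

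\begin{remark}\label{rem:affine}
If $|\cA|=1$, then $T$ is affine and commutes with averaging. Every vector that the scheme has formed after $t$ iterations, before the output step, is then a convex combination of $0,T[0],\dots,T^t[0]$. So all restarts can be simulated from a single run. Taking $L=16H$ and $r=\lceil\log_2(1/\delta)\rceil$, one run of length $32H\lceil\log_2(1/\delta)\rceil$ gives error at most $\delta/(1-\alpha)$. Theorem~\ref{thm:lower} with $r=1$ thus separates control from policy evaluation exponentially.
\end{remark}

\section{The Connection with $\epsilon$-Mixing Time}\label{sec:mix}
Following Kearns and Singh \cite{KS}, Chow and Qin define mixing through the time-averaged reward of an optimal policy. We use the same notion, uniformly over policies and rewards.

\begin{definition}
For a unichain MDP, let $\pi_\mu$ be the stationary distribution of $P_\mu$. The \emph{uniform $\epsilon$-mixing time} $\tau_\epsilon$ is the least positive integer such that
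\[
\Big\|\frac1N\sum_{t=0}^{N-1}P_\mu^tf-\pi_\mu f\Big\|_\infty\le\epsilon
\]
for all $N\ge\tau_\epsilon$, all stationary policies $\mu$ and all $f:\cS\to[0,1]$.
\end{definition}

The following comparisons are standard, and we prove them for completeness.

\begin{theorem}\label{thm:mix}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, the MDP is unichain and $\tau_\epsilon\le\lceil H/\epsilon\rceil$.
\item[(ii)] Suppose that for each $\mu$ some state is reached from every state in expected time at most $h$, where $h>0$. Then Assumption~\ref{ass} holds with $H=\lceil2h\rceil$. In particular, it holds for some $H$ in every unichain MDP, and with $H=\lceil2D/\rho\rceil$ under the assumption of \cite{CQ}.
\item[(iii)] A unichain MDP satisfies Assumption~\ref{ass} with $H=2\tau_{1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\mu$ and put $G_N=\sum_{t<N}P_\mu^t$.

(i) If there were two recurrent classes, the indicator $f$ of one would give $\|G_Nf\|_d=N$ for all $N$. For the bound on $\tau_\epsilon$, note that $N\pi_\mu f=\pi_\mu G_Nf$ lies between $\min G_Nf$ and $\max G_Nf$.

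(ii) Let $z$ be the given state, and let $\xi$ be its hitting time for the chain $(x_t)$ started at $x$. The sums of $f(x_t)$ over $0\le t<N$ and over $\xi\le t<\xi+N$ differ by at most $\xi$. By the strong Markov property, $|G_Nf(x)-G_Nf(z)|\le h$. In a unichain MDP any recurrent state serves as $z$. Under the assumption of \cite{CQ} we can take $h=D/\rho$.

(iii) Let $\tau=\tau_{1/4}$, which is finite by (i) and (ii), and let $\|\cdot\|$ be the operator seminorm induced by $\|\cdot\|_d$. Then $\|G_\tau/\tau\|\le1/2$. Since $G_N(I-P_\mu^j)=G_j(I-P_\mu^N)$,
\[
G_N=G_N\frac{G_\tau}{\tau}+\frac1\tau\sum_{j<\tau}G_j(I-P_\mu^N).
\]
The $j$th summand has seminorm at most $2j$. Hence $\|G_N\|\le\|G_N\|/2+\tau$.
\end{proof}

So the best $H$ equals $\tau_{1/4}$ up to a constant factor, and the main bounds give iteration counts in terms of this mixing time. Let $K_r(H,\delta)$ be the least $k$ such that, for every $\alpha\in(0,1)$, some $r$-run method with budget $k$ has expected error at most $\delta/(1-\alpha)$ on all MDPs satisfying Assumption~\ref{ass}.

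\begin{theorem}\label{thm:count}
For $H\ge12$, $r\ge1$ and $0<\delta<(c/r)^r$,
\[
c\,H\delta^{-1/r}\ \le\ K_r(H,\delta)\ \le\ 18\,rH\delta^{-1/r}.
\]
The upper bound holds for all $\delta\in(0,1)$. Moreover, as $\delta\to0$, the least $r$ with $K_r(H,\delta)\le H\log^2(1/\delta)$ is $\Theta\big(\log(1/\delta)/\log\log(1/\delta)\big)$, uniformly in $H\ge12$.
\end{theorem}
\begin{proof}
For the upper bound take $L=\lceil8H\delta^{-1/r}\rceil\le9H\delta^{-1/r}$ in Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} with $k=\max\{K_r,rH\}$ gives, for every $\delta$,
\begin{equation}\label{eq:count}
\delta\ge\Big(\frac c{\max\{K_r/H,\,r\}}\Big)^r .
\end{equation}
If $\delta<(c/r)^r$, the maximum must be $K_r/H$, which proves the lower bound.

Put $\Lambda=\log(1/\delta)$. If $K_r\le H\Lambda^2$ and $r\le\Lambda^2$, then \eqref{eq:count} gives $r\ge\Lambda/\log(\Lambda^2/c)$. Conversely, $r=\lceil\Lambda/\log\Lambda\rceil$ gives $\delta^{-1/r}\le\Lambda$, so $K_r\le18rH\Lambda\le H\Lambda^2$ for large $\Lambda$.
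\end{proof}
With $r=\lceil\log(1/\delta)\rceil$ runs, the upper bound becomes $O(H\log(1/\delta))$.

\section{Post-Processed Q-Value Iteration}\label{sec:Q}
Theorem~\ref{thm:upper} extends to Q-functions at the cost of one iteration. The Q-function iterates in the last run are $Q_{j+1}(x,a)=R_a(x)+\alpha\sum_yP_a(x,y)U_j(y)$. Therefore
\[
\frac{Q_{L+1}-\alpha^LQ_1}{1-\alpha^L}(x,a)=R_a(x)+\alpha\sum_yP_a(x,y)\widehat V(y),
\]
which is within $\alpha\|\widehat V-V^\star\|_\infty$ of $Q^\star(x,a)$.

Theorem~\ref{thm:lower} does not extend directly, because $F[0]$ displays every reward. For one run we can hide a transition instead. In the next theorem the estimate is computed from the Q-function iterates, without access to $P$.

\begin{theorem}\label{thm:Q}
Let $\alpha\in(0,1)$, $\beta\in(0,1]$ and $k\ge1$. There are two MDPs with four states and three actions such that:
\begin{enumerate}
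\item[(i)] both satisfy Assumption~\ref{ass} with $H=8$ and, if $\beta<1$, the assumption of \cite{CQ} with $D=1$ and $\rho=1-\beta$;
\item[(ii)] they have the same iterates $F[0],\dots,F^k[0]$;
\item[(iii)] any estimate of $V^\star$ or $Q^\star$ computed from these iterates has, on one of the two MDPs, expected sup-norm error at least
\[
\frac{(\alpha\beta)^{k+1}}{24(k+2)(1-\alpha)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[
\gamma=\alpha\beta,\qquad p=\frac1{k+1},\qquad q=\gamma(1-p),\qquad d=\frac1{1+q},\qquad b=\frac{dq^k}2 .
\]
The states are $1,2,3,4$, and the two MDPs differ only in a parameter $z\in\{3,4\}$. With probability $1-\beta$ the next state is $1$, whatever the state and action. Otherwise the following rules apply.
\begin{itemize}
\item From $x\in\{1,2\}$, every action leads to $3-x$ with probability $1-p$, and to $z$ with probability $p$.
\item From $x\in\{3,4\}$, action $1$ leads to state $1$, action $2$ to state $2$, and action $3$ to a uniformly random state in $\{1,2\}$.
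\end{itemize}
The reward is $1$ in state $1$ and $0$ in state $2$. The three actions pay $(0,\gamma d,\gamma d/2)$ in state $3$ and $(0,\gamma d,\gamma d/2+b)$ in state $4$. All rewards lie in $[0,1]$.

Under any policy, state $1$ is reached within two steps with probability at least $1-p\ge1/2$. Its expected hitting time is thus at most $4$, and (i) follows from Theorem~\ref{thm:mix}(ii).

For a vector $V$ write
\[
Y(V)=V(1)-V(2)-d,\qquad B(V)=\alpha(1-\beta)V(1)+\frac\gamma2\big(V(1)+V(2)+d\big).
\]
Direct substitution gives, in both MDPs, $Y(T[V])=-qY(V)$ and
\begin{equation}\label{eq:34}
T[V](3)=B(V)+\frac\gamma2|Y(V)|,\qquad T[V](4)=B(V)+\max\Big\{\frac\gamma2|Y(V)|,\ b\Big\}.
\end{equation}
For $V_j=T^j[0]$ we get $|Y(V_j)|=dq^j$, so $\gamma|Y(V_j)|/2\ge b$ for $j<k$. Hence $V_j(3)=V_j(4)$ for $0\le j\le k$. Now $F^{j+1}[0](x,a)=R_a(x)+\alpha\sum_yP_a(x,y)V_j(y)$, and $z$ enters this formula only through $V_j(z)$. Induction on $j$ proves (ii).

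At the fixed point $Y(V^\star)=0$. By \eqref{eq:34}, $V^\star(z)$ equals $B(V^\star)$ if $z=3$, and $B(V^\star)+b$ if $z=4$. Let $\Delta$ be the increase in $V^\star(1)$ when $z$ changes from $3$ to $4$. Then $V^\star(2)$ increases by $\Delta$, and $B(V^\star)$ by $\alpha\Delta$. The Bellman equation at state $1$ gives
\[
\Delta=\alpha(1-\beta)\Delta+\gamma(1-p)\Delta+\gamma p(\alpha\Delta+b).
\]
Since $d\ge1/2$, $(1-p)^k\ge1/3$ and $p/(1+\gamma p)\ge1/(k+2)$,
\[
\Delta=\frac{\gamma pb}{(1-\alpha)(1+\gamma p)}\ge\frac{\gamma^{k+1}}{12(k+2)(1-\alpha)} .
\]
An estimate of $V^\star(1)=Q^\star(1,a)$ has the same distribution in both MDPs. Its two expected errors therefore sum to at least $\Delta$, which proves (iii).
\end{proof}

Thus the base $\alpha\beta$ in Theorems III.1 and V.1 of \cite{CQ} cannot be lowered by any post-processing. Letting $\beta\to1$ shows that no geometric rate, uniform in $\alpha$, can be guaranteed from the $\epsilon$-mixing time and the numbers of states and actions alone.

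\section{Numerical Example}\label{sec:num}
The figures below are evaluations of the bounds above, not simulations. Take the two MDPs of Theorem~\ref{thm:Q} with $\alpha=\beta=1-10^{-9}$ and $k=4\cdot10^6$, and ask for error $10^{-8}/(1-\alpha)$. Here $(\alpha\beta)^{k+1}\ge0.99$, so no function of the first four million iterates achieves this accuracy on both MDPs. By Theorem~\ref{thm:upper} with $H=8$, the restarted scheme achieves it with each of the following budgets.
\begin{center}
\begin{tabular}{l|rrrr}
runs $r$ & 2 & 4 & 8 & 16\\ \hline
window $L$ & 226{,}275 & 3{,}806 & 494 & 178\\
iterations $(2r-1)L$ & 678{,}825 & 26{,}642 & 7{,}410 & 5{,}518
\end{tabular}
\end{center}

\section{Conclusions and Future Work}\label{sec:conc}
If the ergodicity assumption of \cite{CQ} is weakened to mixing of time averages, the best worst-case rate that post-processing of VI can achieve, uniformly in $\alpha$, falls from geometric to $H/k$. For a fixed number of runs, each restart contributes exactly one more factor of order $H/k$, and weighted differences attain this.

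Our lower bounds concern the information carried by the iterates. They do not restrict algorithms that read the whole model. Two questions remain open. The bounds of Theorem~\ref{thm:count} differ by a factor $O(r)$, which matters when $r$ grows with $1/\delta$. Also, for methods that see whole Q-function iterates, we have proved a lower bound only for one run.

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:upper}}
Assumption~\ref{ass} is used only through the following error bound.

\begin{lemma}\label{lem:sharp}
For every $V$, we have $\|V-V^\star\|_d\le H\|T[V]-V\|_d$. In particular, $\|V^\star\|_d\le H$.
\end{lemma}
\begin{proof}
The identity
\[
(I-\alpha P_\mu)^{-1}=\sum_{N\ge1}(1-\alpha)\alpha^{N-1}\sum_{t<N}P_\mu^t
\]
and Assumption~\ref{ass} give $\|(I-\alpha P_\mu)^{-1}g\|_d\le H\|g\|_d$ for all $g$ and $\mu$.

Take $g=T[V]-V$. For $t\in[0,1]$, let $V^{(t)}$ be the optimal value function for the rewards $R_a(x)-tg(x)$. Then $V^{(0)}=V^\star$ and $V^{(1)}=V$. The value of a policy $\mu$ is affine in $t$, with slope $-(I-\alpha P_\mu)^{-1}g$. So the set of $t$ for which $\mu$ is optimal at all states is a closed interval, possibly empty. These finitely many intervals cover $[0,1]$, and on each of them $t\mapsto V^{(t)}$ is Lipschitz in $\|\cdot\|_d$ with constant $H\|g\|_d$. This proves the first claim. The second is the case $V=0$.
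\end{proof}

The errors of VI evolve under the map $\cE[e]=T[V^\star+e]-V^\star$. It is monotone and convex, with $\cE[0]=0$ and $\cE[e+t]=\cE[e]+\alpha t$ for scalars $t$. Consequently
\begin{equation}\label{eq:range}
\alpha^j\min e\le\cE^j[e]\le\alpha^j\max e ,
\end{equation}
and $\|\cE^j[e]\|_d$ is nonincreasing in $j$. Define
\[
\eta(e)=\min\{\eta\ge0:\ \cE[e]\le\alpha e+\eta\}.
\]
Thus $\eta(e)/(1-\alpha)$ is the amount by which the weighted difference at $V^\star+e$ overshoots $V^\star$. With $\eta=\eta(e)$, monotonicity and convexity give
\[
\cE[\cE[e]]\le\cE[\alpha e]+\alpha\eta\le\alpha\cE[e]+\alpha\eta .
\]
Hence $\eta(\cE[e])\le\eta(e)$. The next lemma shows that, even on a periodic MDP, VI reduces the error until it is comparable to $H$ times this one-sided quantity.

\begin{lemma}\label{lem:burn}
For every $e$ and every $L\ge1$,
\[
\|\cE^L[e]\|_d\le\frac{2H}L\|e\|_d+6H\eta(e).
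\]
\end{lemma}
\begin{proof}
We first prove that, for every $j\ge1$,
\begin{equation}\label{eq:block}
\|\cE^j[e]\|_d\le\frac Hj\|e\|_d+(H+j)\,\eta(e).
\end{equation}
Adding a constant to $e$ changes neither side, so assume $\min e=0$. Put $\eta=\eta(e)$ and $\nu=\|e\|_d/j$. Since $e\ge0$, we have $\cE[e]\le e+\eta$, and by induction
\begin{equation}\label{eq:drift}
0\le\cE^i[e]\le e+i\eta\qquad(i\ge0).
\end{equation}

The map $v\mapsto\min\{e,\cE[v]+\nu\}$ is a sup-norm contraction of the set $\{0\le v\le e\}$ into itself. Let $v$ be its fixed point. Then $\min v=0$ and $v\le\cE[v]+\nu$. At each state, either $v=\cE[v]+\nu$ or $v=e$. In the second case $\cE[v]\le\cE[e]\le v+\eta$ at that state. So $-\nu\le\cE[v]-v\le\eta$ everywhere, and Lemma~\ref{lem:sharp} gives
\[
\max v=\|v\|_d\le H(\nu+\eta).
\]

We claim that $\cE^i[e]\le v+i\eta+(j-i)\nu$ for $0\le i\le j$. For $i=0$ this holds because $e\le j\nu$. Suppose it holds for some $i<j$. At a state where $v=e$, the claim for $i+1$ follows from \eqref{eq:drift}. At any other state,
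\[
\cE^{i+1}[e]\le\cE[v]+i\eta+(j-i)\nu=v+i\eta+(j-i-1)\nu .
\]
This proves the claim. Taking $i=j$ gives $0\le\cE^j[e]\le H(\nu+\eta)+j\eta$, which is \eqref{eq:block}.

For $j=2H$, \eqref{eq:block} reads $\|\cE^{2H}[e]\|_d\le\|e\|_d/2+3H\eta(e)$. Apply this $m=\lfloor L/(2H)\rfloor$ times. Neither $\eta$ nor $\|\cdot\|_d$ increases along the iterates, so
\[
\|\cE^L[e]\|_d\le2^{-m}\|e\|_d+6H\eta(e).
\]
Finally, $2^m\ge m+1>L/(2H)$.
\end{proof}

Consider the last $L+1$ vectors of run $i$. Put $e_j=U_j-V^\star$ and $M_i=\|e_0\|_d$. By \eqref{eq:range}, $\|e_L-\alpha^Le_0\|_\infty\le\alpha^LM_i$. Also $(1-\alpha)\alpha^L/(1-\alpha^L)\le1/L$. Hence \eqref{eq:tel} gives
\begin{equation}\label{eq:window}
\Big\|\sum_{j<L}w_j(e_{j+1}-\alpha e_j)\Big\|_\infty\le\frac{M_i}L .
\end{equation}
If $i<r$, the next run starts with error $\bar e=\sum_{j<L}w_je_j$, and $\|\bar e\|_d\le M_i$. Convexity gives $\cE[\bar e]\le\sum_{j<L}w_je_{j+1}$, so $\eta(\bar e)\le M_i/L$ by \eqref{eq:window}. Lemma~\ref{lem:burn} now yields
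\[
M_{i+1}=\|\cE^L[\bar e]\|_d\le\frac{8H}LM_i .
\]
Since $M_1=\|V^\star\|_d\le H$, we get $M_r\le H(8H/L)^{r-1}$. For $i=r$, the left side of \eqref{eq:window} equals $(1-\alpha)\|\widehat V-V^\star\|_\infty$. This proves the first bound. The second follows from $\lfloor k/(2r)\rfloor\ge k/(4r)$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
We construct a family of at most $2\cdot8^r$ MDPs with common transition probabilities, and show that every deterministic method has a large error on one of them.

\medskip\noindent\emph{Step 1: transitions.}
Let
\[
n=\lfloor H/3\rfloor,\qquad\sigma=\frac1{2k},\qquad p=(r+1)\sigma,\qquad p_\ell=(r-\ell)\sigma\quad(0\le\ell\le r).
\]
The hypotheses give $n\ge4$, $n\ge H/4$ and
\begin{equation}\label{eq:small}
\max\{p,\,1-\alpha\}\le\frac rk\le\frac1{3n}.
\end{equation}
Take $\cS=\mathbb Z/n\mathbb Z$ and $\cA=\{0,\dots,r\}\times\cS$. We call $\ell$ the \emph{level} of action $(\ell,y)$. From state $x$, this action moves to $x+1$ with probability $1-p$, to $y$ with probability $p_\ell$, and to a uniformly random state with probability $p-p_\ell>0$.

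Under any policy, the next $n$ steps follow the cycle with probability at least $1-np\ge2/3$. So state $0$ is reached in expected time at most $3n/2$. Since $3n\le H$, Assumption~\ref{ass} holds by Theorem~\ref{thm:mix}(ii).

Write $\avg V=n^{-1}\sum_xV(x)$, and define
\[
(\bar PV)(x)=(1-p)V(x+1)+p\avg V,\qquad\Phi(V)=\max V-\avg V .
\]
The functional $\Phi$ is subadditive, and $0\le\Phi(V)\le\|V\|_d$.

\medskip\noindent\emph{Step 2: a reward pattern that the cycle amplifies.}
Let $\omega=\exp(2\pi\mathrm i/n)$, $\chi(x)=\omega^x$ and $\phi=(1+\operatorname{Re}\chi)/2$, so that $0\le\phi\le1$. Since $\bar P\chi=(1-p)\omega\chi$,
\[
u:=(I-\alpha\bar P)^{-1}\phi=\frac1{2(1-\alpha)}+\frac12\operatorname{Re}(\zeta\chi),\qquad\zeta=\frac1{1-\alpha(1-p)\omega}.
\]
We have $1/|\zeta|=|\bar\omega-\alpha(1-p)|\ge\sin(2\pi/n)\ge4/n$. By \eqref{eq:small}, also $1/|\zeta|\le(1-\alpha)+p+2\pi/n\le8/n$. Therefore
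\begin{equation}\label{eq:u}
\avg u=\frac1{2(1-\alpha)},\qquad\|u\|_d\le\frac n4,\qquad|\avg{u\bar\chi}|=\frac{|\zeta|}4\ge\frac n{32}.
\end{equation}
Every real vector $V$ satisfies $|\avg{V\bar\chi}|=|\avg{(\max V-V)\bar\chi}|\le\Phi(V)$. It follows that, for all $V$ and all $\theta>0$,
\begin{equation}\label{eq:two}
\max\{\Phi(V),\ \Phi(V-\theta u)\}\ge\frac{n\theta}{64}.
\end{equation}

\medskip\noindent\emph{Step 3: rewards.}
A member of the family is specified by bits $s_0,\dots,s_r\in\{0,1\}$ and positive integers $j_1,\dots,j_r$ with sum at most $2r$. There are $2^{r+1}\binom{2r}r\le2\cdot8^r$ choices. Define
\[
\theta_0=\frac15,\qquad\theta_{\ell}=\frac{\sigma n}{320}\,64^{-j_\ell}\,\theta_{\ell-1}\quad(1\le\ell\le r),
\]
\[
b_\ell=\sum_{i=0}^\ell\theta_i(1+s_i\phi),\qquad
W_\ell=(I-\alpha\bar P)^{-1}b_\ell=\sum_{i=0}^\ell\theta_i\Big(\frac1{1-\alpha}+s_iu\Big),
\]
with $b_{-1}=W_{-1}=0$. Since $\theta_{\ell}\le\theta_{\ell-1}/2$, \eqref{eq:u} gives, for $-1\le\ell<m\le r$,
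\begin{equation}\label{eq:scales}
\theta_{\ell+1}\le b_m-b_\ell\le4\theta_{\ell+1},\qquad\|W_m-W_\ell\|_d\le\frac{n\theta_{\ell+1}}2 .
\end{equation}
The rewards are
\[
R_{(\ell,y)}(x)=b_\ell(x)-\alpha p_\ell\big(W_\ell(y)-\avg{W_\ell}\big).
\]
By \eqref{eq:small} and \eqref{eq:scales}, the first term lies in $[1/5,4/5]$ and the second has absolute value at most $1/30$. So all rewards lie in $[0,1]$.

Maximizing over the actions of level $\ell$ gives the operator
\[
T_\ell[V]=b_\ell+\alpha\bar PV+\alpha p_\ell\,\Phi(V-W_\ell).
\]
Put $T_{\le m}=\max_{\ell\le m}T_\ell$, so that $T=T_{\le r}$. The actions of level at most $m$ depend only on $s_0,\dots,s_m$ and $j_1,\dots,j_m$.

\medskip\noindent\emph{Step 4: three properties of the levels.}
\begin{lemma}\label{lem:levels}
Let $\lambda=\alpha(1-2p)$. Every member of the family has the following properties.
\begin{enumerate}
\item[(a)] $T_{\le m}[W_m]=W_m$ for $0\le m\le r$. In particular, $V^\star=W_r$.
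\item[(b)] $\Phi(T_{\le m}[V]-W_m)\ge\lambda\,\Phi(V-W_m)$ for all $V$ and $0\le m\le r$.
\item[(c)] If $\ell<r$ and $\alpha\sigma\,\Phi(V-W_\ell)\ge5\theta_{\ell+1}$, then no action of level above $\ell$ is greedy for $V$ at any state.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $T_m[W_m]=b_m+\alpha\bar PW_m=W_m$. For $\ell<m$, \eqref{eq:small} and \eqref{eq:scales} give
\[
T_\ell[W_m]-W_m=b_\ell-b_m+\alpha p_\ell\Phi(W_m-W_\ell)\le-\theta_{\ell+1}+\frac{pn}2\theta_{\ell+1}<0 .
\]

(b) Put $e=V-W_m$ and $e'=T_{\le m}[V]-W_m$. From $T_m[V]\ge W_m+\alpha\bar Pe$ we get $e'\ge\alpha\bar Pe$. For $\ell\le m$, subadditivity of $\Phi$ and (a) give
\[
T_\ell[V]\le T_\ell[W_m]+\alpha\bar Pe+\alpha p_\ell\Phi(e)\le W_m+\alpha\bar Pe+\alpha p\,\Phi(e).
\]
So $\alpha\bar Pe\le e'\le\alpha\bar Pe+\alpha p\,\Phi(e)$. Hence
\[
\max e'\ge\alpha\avg e+\alpha(1-p)\Phi(e),\qquad\avg{e'}\le\alpha\avg e+\alpha p\,\Phi(e).
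\]
Subtracting proves (b).

(c) Let $m>\ell$. By \eqref{eq:scales}, $\Phi(V-W_m)\le\Phi(V-W_\ell)+n\theta_{\ell+1}/2$. Since $p_\ell-p_m\ge\sigma$,
\[
T_m[V]-T_\ell[V]\le4\theta_{\ell+1}+\frac{pn}2\theta_{\ell+1}-\alpha\sigma\,\Phi(V-W_\ell)<0 .\qedhere
\]
\end{proof}

By \eqref{eq:small}, $\lambda\ge1-3r/k$ and $3r/k\le1/4$. As $1-t\ge4^{-t}$ on $[0,1/2]$, we obtain
\begin{equation}\label{eq:lambda}
\lambda\ge64^{-r/k}.
\end{equation}

\medskip\noindent\emph{Step 5: the adversary.}
Fix a deterministic method. By adding empty runs we may assume that it makes exactly $r$ runs, which we number $\ell=0,\dots,r-1$. Before run $\ell$, the adversary has fixed $s_0,\dots,s_{\ell-1}$ and $j_1,\dots,j_\ell$, and hence $\theta_0,\dots,\theta_\ell$.

The method names a starting vector $V_0$. The two possible values of $W_\ell$ differ by $\theta_\ell u$. By \eqref{eq:two}, the adversary can choose $s_\ell$ so that
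\[
\Phi(V_0-W_\ell)\ge\frac{n\theta_\ell}{64}.
\]
Throughout this run it reports the values and greedy actions of the MDP restricted to levels at most $\ell$, so $V_{t+1}=T_{\le\ell}[V_t]$. If the run ends after $k_\ell$ iterations, the adversary sets
\[
j_{\ell+1}=\lfloor k_\ell r/k\rfloor+1 .
\]
Since $\sum_\ell k_\ell\le k$, the integers $j_1,\dots,j_r$ have sum at most $2r$, as required.

We check that the answers were correct. For $0\le t<k_\ell$, Lemma~\ref{lem:levels}(b), the inequality $\alpha\ge\lambda$ and \eqref{eq:lambda} give
\[
\alpha\sigma\,\Phi(V_t-W_\ell)\ge\sigma\lambda^{k_\ell}\frac{n\theta_\ell}{64}\ge\sigma\,64^{-j_{\ell+1}}\frac{n\theta_\ell}{64}=5\theta_{\ell+1}.
\]
By Lemma~\ref{lem:levels}(c), the values and greedy sets reported in run $\ell$ are those of the full MDP, however the remaining parameters are chosen.

After the last run, only $s_r$ is still free. Both of its values are consistent with all the answers, so both lead to the same output $\widehat V$. By Lemma~\ref{lem:levels}(a), the two value functions differ by $\theta_ru$, and $\|u\|_\infty\ge1/(2(1-\alpha))$ by \eqref{eq:u}. Since $\sigma n/320\ge H/(2560k)$ and $\sum_\ell j_\ell\le2r$, one of the two MDPs has
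\begin{equation}\label{eq:det}
\|\widehat V-V^\star\|_\infty\ge\frac{\theta_r}{4(1-\alpha)}\ge\frac1{20(1-\alpha)}\Big(\frac H{2560\cdot64^2\,k}\Big)^r .
\end{equation}

\medskip\noindent\emph{Step 6: randomized methods.}
The family does not depend on the method. For each outcome of the internal randomness, the sum of the errors over the family is at least the right side of \eqref{eq:det}. Take expectations and divide by the size of the family, which is at most $2\cdot8^r$. Some member then has expected error at least
\[
\frac1{40(1-\alpha)}\Big(\frac H{8\cdot2560\cdot64^2\,k}\Big)^r\ge\frac1{1-\alpha}\Big(\frac{cH}k\Big)^r
\]
with $c=2^{-32}$. We have not tried to optimize this constant. \qed

\end{document}
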